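\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\Err}{Err}

\title{Short Proofs for Multi-Stage Reject Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that pays for its measurements must decide, after each one,
whether to answer or to buy the next. Trapeznikov, Saligrama and
Casta\~n\'on showed that the optimal system applies Chow's reject rule at
every stage, with the cost-to-go as the price of rejection, and that for two
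classes each stage is a pair of binary classifiers. We prove this result,
for every distribution and any number of stages, from one chain of
inequalities. The proof uses no value function, Bellman equation or stopping
theorem. We also revisit their margin bound for two boosted stages. We show
that it is false as printed, and we prove a corrected bound from Hoeffding's
inequality alone by viewing the system as a majority vote of three
classifiers.
\end{abstract}

\section{Introduction}
A physician orders a biopsy only when cheaper tests leave the diagnosis
open, and an airport sends only some passengers to its slowest scanner.
Trapeznikov, Saligrama and Casta\~n\'on \cite{tsc} model such procedures as
a fixed sequence of stages, each of which either labels an example or
rejects it to the next stage. Their main result, on which their algorithm is
built, describes the optimal system (Theorem~1 of \cite{tsc}, with its binary
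form in Theorem~2).\footnote{All references to \cite{tsc} are to the arXiv
text.} Their longest proof is that of a generalization bound (Theorem~4).
Three features of the model allow these arguments to be shortened.

\paragraph{(A)} \emph{The Cost-to-Go Is Already a Minimum:} It is defined as
the least expected cost of any continuation. So the single stage risk is a
lower bound for every system by definition. Only attainment needs an
argument, and attainment at one stage is optimality at the next.

\paragraph{(B)} \emph{Two Votes Encode Three Actions:} A pair of binary
decisions can express $+1$, $-1$ and reject. Passing to pairs is a change of
variables, so no second minimization is needed.

\paragraph{(C)} \emph{The Second Stage Breaks a Tie:} It is consulted
exactly when two classifiers disagree. The output is therefore a majority of
three votes, and its error can be bounded without conditioning on the reject
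region.

\medskip
From (A) and (B) we obtain the main result at full strength
(Theorems~\ref{thm:main} and~\ref{thm:pair}). Class priors and tie-breaking
are arbitrary, and we prove that the stage-wise rule is necessary as well as
sufficient. The generalization bound cannot be proved as printed, as the
appendix shows. From (C) we obtain a corrected version
(Theorem~\ref{thm:gen}). We do not treat the convergence of the training
algorithm (Theorem~3 of \cite{tsc}).

\subsection{Related Work}
\paragraph{Reject Rules and Optimal Stopping:} The single stage rule is due
to Chow \cite{chow}. Backward induction for sequential decisions goes back
to Arrow, Blackwell and Girshick \cite{abg}; see \cite{crs} for the textbook
theory. The proof in \cite{tsc} writes down a dynamic program and takes its
optimality as known. A complete proof along the textbook route has four
steps. One optimizes the labels to obtain a stopping problem, defines a
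value function by recursion, verifies that it is the optimal value, and
identifies its continuation term with the cost-to-go. A recent treatment, for
a closely related cascade model, is that of Liu et al.\
\cite[Lemma~C.4]{liu}, which also goes through a value recursion. Our proof
is still a backward induction, and we claim no new principle. Its economy is
that the induction runs on the statement of the theorem itself, so that the
reduction, the recursion and the identification all disappear.

\paragraph{Margin Bounds:} We use the idea of Schapire, Freund, Bartlett and
Lee \cite{sfbl} of replacing a weighted vote by a random sample of its
voters, together with an Occam-style union bound \cite{behw}. Sharper bounds
for a single vote are known \cite{kp,ls}, at the price of symmetrization and
contraction inequalities. Lower bounds appear in \cite{gklmn}. The argument
in \cite{tsc} adapts \cite{sfbl} to the first stage and invokes it again,
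under a conditional distribution, for the second. We sample once for the
whole system.

\paragraph{Combined Classifiers and Cascades:} Margin bounds for
combinations of classifiers are given in \cite{mbg,anthony}, and
Lemma~\ref{lem:mono} below is a result of that kind. Other guarantees for
cascades and for abstention use VC dimension \cite{ts} or Rademacher
complexity \cite{dms,cdm}. The majority of three in (C), with the third
classifier responsible for the disagreements of the other two, is the
construction in Schapire's first boosting algorithm \cite{schapire}. We are
not aware of its earlier use for the bound of \cite{tsc}, or of an earlier
counterexample to that bound.

\section{Problem Statement}
Let $(\bx,y)\sim\cD$, with measurements $\bx=(x_1,\dots,x_K)$ and label
$y\in\{1,\dots,C\}$. Stage $k$ sees $\bx^k=(x_1,\dots,x_k)$. A \emph{system}
$g=(g^1,\dots,g^K)$ consists of measurable decisions
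$g^k=g^k(\bx^k)\in\{1,\dots,C,r\}$, where $r$ means reject and $g^K\ne r$.
A wrong label costs $1$, and a rejection at stage $k$ costs $\delta^{k+1}$.
An example that enters stage $k$ thus goes on to pay
\begin{equation}\label{eq:tail}
T_k(g)=\begin{cases}
\ind{g^k\ne y}, & g^k\ne r,\\
\delta^{k+1}+T_{k+1}(g), & g^k=r.
\end{cases}
\end{equation}
This quantity is defined for every example and involves only
$g^k,\dots,g^K$. The system risk of \cite{tsc} is $T_1(g)$, and a system is
\emph{optimal} if it minimizes $\E\,T_1(g)$.

\subsection{Bayesian Setting}
Write $\E_k$ for expectation given $\bx^k$. Relations between random
variables hold almost surely, and infima are taken in that sense (essential
infima). As in \cite{tsc}, the cost-to-go and the single stage risk of a
decision $a$ are
\begin{equation}\label{eq:ctg}
\tilde\delta^k=\delta^{k+1}+\inf_g \E_k T_{k+1}(g),
\qquad
\tilde R_k(a)=\begin{cases}
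\ind{a\ne y}, & a\ne r,\\
\tilde\delta^k, & a=r.
\end{cases}
\end{equation}
We put $\tilde\delta^K=\infty$, since the last stage cannot reject. We do
not assume that the infimum is attained.

\begin{theorem}\label{thm:main}
For each $k$, let $f^k(\bx^k)$ be any measurable minimizer of
$a\mapsto\E_k\tilde R_k(a)$. One such choice is
\begin{equation}\label{eq:rule}
f^k(\bx^k)=\begin{cases}
\arg\max_j \Pr(y=j\mid\bx^k), & \max_j \Pr(y=j\mid\bx^k)>1-\tilde\delta^k,\\
r, & \text{otherwise.}
\end{cases}
\end{equation}
Then $f$ minimizes the conditional risk $\E_kT_k$ at every stage. In
particular, $f$ is optimal. Conversely, in any optimal system, stage $k$
minimizes $\E_k\tilde R_k$ at almost every example that reaches it.
\end{theorem}

\begin{proof}
Given $\bx^k$, the label $j$ has single stage risk $1-\Pr(y=j\mid\bx^k)$ and
$r$ has risk $\tilde\delta^k$. Rule \eqref{eq:rule} picks the smallest.

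We show, for $k=K,\dots,1$, that every system $g$ satisfies
\begin{equation}\label{eq:chain}
\E_kT_k(g)\;\ge\;\E_k\tilde R_k(g^k)\;\ge\;\E_k\tilde R_k(f^k)\;=\;\E_kT_k(f).
\end{equation}
The first two terms differ only where $g^k=r$, and there they are
$\delta^{k+1}+\E_kT_{k+1}(g)$ and $\tilde\delta^k$. So the first inequality
is the definition of $\tilde\delta^k$. The second is the definition of $f^k$.
By the same comparison with $g=f$, the equality holds if $k=K$, where nothing
is rejected, or if $f$ attains the infimum in $\tilde\delta^k$. And $f$ does
attain it: applying $\E_k$ to \eqref{eq:chain} at stage $k+1$ gives
$\E_kT_{k+1}(g)\ge\E_kT_{k+1}(f)$ for all $g$.

For the converse, let $A$ be the event that $g$ reaches stage $k$, which is
determined by $\bx^k$. Switching from $g$ to $f$ at stages $k,\dots,K$ lowers
the expected risk by $\E[\mathbf 1_A(\E_kT_k(g)-\E_kT_k(f))]$. So if $g$ is
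optimal, all terms of \eqref{eq:chain} are equal on $A$.
\end{proof}

The proof treats labels and rejection together, and it needs only the basic
rules of conditional expectation. The Bellman equation, which is the starting
point in \cite{tsc}, comes out as a consequence: the last two terms of
\eqref{eq:chain} give
$\E_kT_k(f)=\min\{1-\max_j\Pr(y=j\mid\bx^k),\ \delta^{k+1}+\E_kT_{k+1}(f)\}$
for $k<K$.

\paragraph{Rejection as Disagreement:} Now let $y\in\{-1,+1\}$ and $k<K$.
For two binary classifiers $f_p,f_n$ of $\bx^k$, define a loss and a combined
decision by
\[
L_k(f_p,f_n)=\ind{f_p=f_n\ne y}+\tilde\delta^k\,\ind{f_p\ne f_n},
\qquad
\pi(f_p,f_n)=\begin{cases} f_p, & f_p=f_n,\\ r, & f_p\ne f_n.\end{cases}
\]

\begin{theorem}\label{thm:pair}
If $(f_p,f_n)$ minimizes $\E_kL_k$ over all pairs of binary classifiers, then
$\pi(f_p,f_n)$ minimizes $\E_k\tilde R_k$ and is the $k$th stage of an
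optimal system.
\end{theorem}

\begin{proof}
We have $L_k=\tilde R_k\circ\pi$, and $\pi$ maps $\{-1,+1\}^2$ onto
$\{-1,+1,r\}$. So $\pi$ sends minimizers to minimizers, and
Theorem~\ref{thm:main} applies to any minimizer.
\end{proof}

For example, let $\eta=\Pr(y=1\mid\bx^k)$. Where $\tilde\delta^k\le1/2$,
rule \eqref{eq:rule} is obtained by letting $f_p$ vote $+1$ exactly when
$\eta\ge\tilde\delta^k$, and $f_n$ exactly when $\eta>1-\tilde\delta^k$. These
are the positively and negatively biased classifiers of \cite{tsc}. Where
$\tilde\delta^k>1/2$, nothing is rejected and both vote for the likelier
label.

\section{Generalization Error}
Consider two boosted stages built from finite classes $\cH_1,\cH_2$ of
$\pm1$-valued weak learners. The first stage uses scores
$f_p,f_n\in\conv\cH_1$ and the second uses $f_2\in\conv\cH_2$. (Weights are
normalized, as in \cite{sfbl} and in the proof in \cite{tsc}.) Each score
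votes by its sign, and we count a zero score as a wrong vote. The system error
is
\[
\Err=\Pr_\cD[yf_p\le0,\ yf_n\le0]
+\Pr_\cD[yf_2\le0,\ f_p\text{ and }f_n\text{ disagree}].
\]
The two events are disjoint, and their union is the event that at least two
votes are wrong:
\begin{equation}\label{eq:maj}
\Err=\E_\cD\maj\bigl(\ind{yf_p\le0},\ind{yf_n\le0},\ind{yf_2\le0}\bigr).
\end{equation}
Majority is monotone, so any other treatment of zero scores can only lower
the error.

Let $\cS$ consist of $m\ge2$ independent examples from $\cD$. Let $\cS_r$
consist of the $m_r$ examples of $\cS$ on which $f_p$ and $f_n$ disagree, and
let $\delta\in(0,1)$. Theorem~4 of \cite{tsc} asserts that, with probability
at least $1-\delta$, all $f_p,f_n,f_2$ and all $\theta_1,\theta_2>0$ satisfy
\begin{multline}\label{eq:printed}
\Err\le\Pr_\cS[yf_p\le\theta_1,\ yf_n\le\theta_1]+\Pr_{\cS_r}[yf_2\le\theta_2]\\
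+O\Biggl(\sqrt{\frac{\theta_1^{-1}\ln m\ln|\cH_1|+\ln\frac1\delta}{m}}\Biggr)
+O\Biggl(\sqrt{\frac{\theta_2^{-1}\ln m_r\ln|\cH_2|+\ln\frac1\delta}{m_r}}\Biggr).
\end{multline}
This statement has two defects, and the appendix gives a counterexample for
each. The first appears to be a misprint: $\theta_i^{-1}$ should be
$\theta_i^{-2}$. The second is substantive. The proof treats $\cS_r$ as an
independent sample from the reject region, although that region may be chosen
after seeing $\cS$. The repair is to charge for the training examples that the
first stage only just keeps away from an unreliable second stage:
\[
\Delta=\Pr_\cS\bigl[\,0<\min(yf_p,yf_n)\le\theta_1<\max(yf_p,yf_n),\ \
yf_2\le\theta_2\,\bigr].
\]
Throughout, put $N_i=\lceil4\theta_i^{-2}\ln m\rceil$.

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$, all $f_p,f_n,f_2$ and all
$\theta_1,\theta_2>0$ satisfy
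\begin{multline*}
\Err\le\Pr_\cS[yf_p\le\theta_1,\ yf_n\le\theta_1]
+\frac{m_r}{m}\Pr_{\cS_r}[yf_2\le\theta_2]+\Delta\\
+\frac{6}{\sqrt m}
+\sqrt{\frac{2N_1\ln(2|\cH_1|)+N_2\ln(2|\cH_2|)+\ln\frac1\delta}{2m}},
\end{multline*}
where the second term is zero if $m_r=0$. If $f_p$ and $f_n$ are fixed before
$\cS$ is drawn, the same holds with $\Delta$ and $N_1$ replaced by zero.
\end{theorem}

The probabilistic part of the proof uses only the monotonicity of majority,
so we state it for any monotone loss. Write $z=(\bx,y)$. Fix finite classes
$\cG_1,\dots,\cG_n$ of $\pm1$-valued classifiers, and a loss
$\Phi(z,b)\in\{0,1\}$ that is nondecreasing in $b\in\{0,1\}^n$. Given
$f_i\in\conv\cG_i$ and $\theta=(\theta_1,\dots,\theta_n)$, let
$b^\theta=b^\theta(z)$ have coordinates $\ind{yf_i(\bx)\le\theta_i}$.

\begin{lemma}\label{lem:mono}
With probability at least $1-\delta$, all $f_i\in\conv\cG_i$ and all
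$\theta_i>0$ satisfy
\[
\E_\cD\Phi(z,b^0)\le\E_\cS\Phi(z,b^\theta)+\frac{2n}{\sqrt m}
+\varepsilon(N_1,\dots,N_n),
\]
where $\varepsilon(\ell_1,\dots,\ell_n)=
\sqrt{\bigl(\sum_i\ell_i\ln(2|\cG_i|)+\ln\frac1\delta\bigr)/(2m)}$.
\end{lemma}

\begin{proof}
We use Hoeffding's inequality \cite{hoeffding}: an average of $\ell$
independent variables, each confined to an interval of length $c$, exceeds its
mean by at least $t>0$ with probability at most $e^{-2\ell t^2/c^2}$, and
likewise for falling short.

Say that a nonempty list $(h_1,\dots,h_\ell)$ of classifiers \emph{flags} $z$
if $\frac1\ell\sum_jyh_j(\bx)\le\sqrt{(\ln m)/\ell}$. Let $w$ consist of one
list from each $\cG_i$, with lengths $\ell_i$, and let $c_w(z)\in\{0,1\}^n$
record which lists flag $z$. By Hoeffding's inequality,
\begin{equation}\label{eq:lists}
\E_\cD\Phi(z,c_w)\le\E_\cS\Phi(z,c_w)+\varepsilon(\ell_1,\dots,\ell_n)
\end{equation}
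fails with probability at most $\delta\prod_i(2|\cG_i|)^{-\ell_i}$. Summing
over all $w$ gives $\delta(\sum_{\ell\ge1}2^{-\ell})^n=\delta$. Fix a sample
for which \eqref{eq:lists} holds for every $w$.

Given $f_i$ and $\theta_i$, form the $i$th list by $N_i$ independent draws
from the weights of $f_i$. At any fixed $z$, its average margin has mean
$yf_i(\bx)$, and its threshold is $t_i=\sqrt{(\ln m)/N_i}\le\theta_i/2$. If
$yf_i(\bx)\le0$, the list fails to flag $z$ with probability at most
$e^{-N_it_i^2/2}=m^{-1/2}$. If $yf_i(\bx)>\theta_i$, it flags $z$ with
probability at most $m^{-1/2}$. Hence $b^0\le c_w\le b^\theta$ coordinatewise,
except with probability at most $n/\sqrt m$. By monotonicity,
\[
\Phi(z,b^0)-\frac n{\sqrt m}\;\le\;\E_w\Phi(z,c_w)\;\le\;
\Phi(z,b^\theta)+\frac n{\sqrt m}.
\]
Average \eqref{eq:lists} over $w$, and use the lower bound on its left side
and the upper bound on its right.
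\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Apply Lemma~\ref{lem:mono} to \eqref{eq:maj}, with classes
$\cH_1,\cH_1,\cH_2$ and margins $\theta_1,\theta_1,\theta_2$. Suppose a
training example has $\maj(b^\theta)=1$. Then either both first stage margins
are at most $\theta_1$, or exactly one is and $yf_2\le\theta_2$. In the latter
case the example lies in $\cS_r$ if that one margin is nonpositive, and it is
counted by $\Delta$ otherwise. This gives the three empirical terms.

For fixed $f_p,f_n$, apply the lemma to $f_2$ alone, with
$\Phi(z,b)=\maj(\ind{yf_p\le0},\ind{yf_n\le0},b)$. The empirical term is then
$\Pr_\cS[yf_p\le0,\ yf_n\le0]+\frac{m_r}m\Pr_{\cS_r}[yf_2\le\theta_2]$.
\end{proof}

For a first stage fixed in advance, which is the case in which $\cS_r$ really
is an independent sample, Theorem~\ref{thm:gen} recovers \eqref{eq:printed}
with squared margins. In both cases the second stage error is weighted by
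$m_r/m$, and the remainder depends on $m$ and not on $m_r$. The guarantee for
the whole system therefore does not deteriorate when few examples are
rejected.

\section{Conclusion}
The form of the optimal multi-stage classifier follows from the chain
\eqref{eq:chain}, in which two links are definitions and the third is the same
chain one stage later. The representation by two binary classifiers is then a
change of variables. That representation also turns a two stage system into a
majority vote, which yields a valid margin bound from a single sampling
argument.

\section{Appendix}
\subsection{Counterexamples to the Printed Bound}
Fix $\delta$. Let $m=4^t$ with $t\to\infty$, and put $d=3t$ and
$M=2^d=m^{3/2}$. The first measurement is a uniform point
$u\in\{-1,+1\}^d$, the second is constant, and $y=+1$ always. Let
$\cH_1=\cH_2=\cH$ consist of the $2M$ signed parities $\pm\prod_{j\in A}u_j$,
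$A\subseteq\{1,\dots,d\}$. Thus $\ln|\cH|=O(\ln m)$.

The parities form an orthonormal basis. By Parseval's identity and the
Cauchy--Schwarz inequality, the coefficients of any
$s:\{-1,+1\}^d\to[-1,1]$ in this basis have absolute sum at most $\sqrt M$.
Since $\cH$ is closed under negation, $s/\sqrt M\in\conv\cH$.

\paragraph{The Exponent of the Margin:} Take $f_p=1$ and $f_n=-1$, so that
everything is rejected. Take $f_2=s/\sqrt M$, where $s=+1$ on the training
points and $s=-1$ elsewhere. Let $\theta_1=1/2$ and $\theta_2=1/(2\sqrt M)$.
Both empirical terms of \eqref{eq:printed} vanish, and its remainder is
$O(m^{-1/8}\ln m)$. Yet $\Err\ge1-m/M\to1$. So \eqref{eq:printed} fails on
every sample once $m$ is large, even with a fixed first stage.

\paragraph{A Reject Region That Depends on the Sample:} Take $f_p=1$,
$f_2=u_1$ and $f_n=s/\sqrt M$, where now $s=+1$ on the training points with
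$u_1=-1$, and $s=-1$ elsewhere. Let $\theta_1=\theta_2=1/2$. Then $\cS_r$
consists of the training points with $u_1=+1$, so both empirical terms of
\eqref{eq:printed} vanish. Also $m_r/m\to1/2$ in probability, and when
$m_r\ge m/3$ the remainder is $O(m^{-1/2}\ln m)$, whatever power of the
margins is used. But every unseen point with $u_1=-1$ is rejected and then
misclassified, so $\Err\ge1/2-m/M\to1/2$. Hence \eqref{eq:printed} fails with
probability tending to one, even with squared margins.\footnote{Disagreement
is written $f_p\ne f_n$ in \cite{tsc}. If this is read as inequality of scores
instead of votes, take $f_p=1/2$, $f_n=1/2+(s-1)/(4\sqrt M)$ and
$\theta_1=1/4$. Both scores lie in $\conv\cH$ and they differ exactly where
$s=-1$, so the conclusion is unchanged.}

In this example $\Delta=1-m_r/m\to1/2$ in probability, while all other terms
on the right side of Theorem~\ref{thm:gen} tend to zero. So $\Delta$ cannot be
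dropped from that theorem, or even multiplied by a constant smaller than one.

\end{document}
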